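# Catastrophic Forgetting in LoRA: An Exact Solution of the Attention Dynamics and a Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) can erase the representations of a pre-trained Transformer. In the particle model of deep self-attention, existing theory bounds the depth at which a first token drifts. It does not say what happens to the rest of the prompt, or how the rank matters. We solve the adapted softmax dynamics for Gaussian prompts of $n$ tokens in high dimension. If the adapter creates a dominant outlier eigenvalue of the value matrix, almost every token attends to itself up to an explicit depth, and to one explicit token ever after. The formula is uniform in depth and covers both positive semi-definite and Ginibre value matrices. It yields sharp phase transitions in the strength of the adapter, in the depth, and in the multiplicity $r$ of the outlier. A simple outlier leaves two main clusters. For $1\ll r\le(2-\delta)\log n$, the bulk of the prompt collapses to $(1+2\log n/r)^{(1+o(1))r/2}$ clusters. For $r\ge(2+\delta)\log n$, almost every token can be recovered linearly at every depth.

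## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a Transformer by adding low-rank matrices to its frozen weights. Even these restricted updates cause forgetting (Biderman et al., 2024), and experiments tie the damage to a few new outliers in the spectrum of the weights (Shuttleworth et al., 2024; Xie & Alanwar, 2026). We ask how a few directions can destroy a high-dimensional representation, at what depth they do so, and what is left afterwards.

**Particle modeling.** We use the continuous-depth model of Sander et al. (2022) and Geshkovski et al. (2023). Tokens $x_1,\dots,x_n\in\mathbb R^d$ evolve by

$$
\dot x_i=V\sum_{j=1}^nP_{ij}x_j,\qquad P_{ij}=\frac{e^{\beta\langle Ax_i,x_j\rangle}}{\sum_l e^{\beta\langle Ax_i,x_l\rangle}},\qquad x_i(0)=g_i. \tag{1}
$$

Here time is depth, $A=K^\top Q$, and the weights are shared across layers.

**LoRA modeling.** The adapted tokens $\tilde x_i$ solve (1) with $\tilde A=A+\Delta A$ and $\tilde V=V+\Delta V$, where the updates have low rank. Koubbi et al. (2026) introduced this model of forgetting. They measure forgetting through the clusters of the rescaled tokens $e^{-t\tilde V}\tilde x_i$ and through the relative drift from the base model.

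Their Theorem 4.6 gives a finite window of stability for small adapters. Under hypotheses on the limiting clusters, it also bounds from above the depth at which some token leaves its cluster. The two bounds do not match. The authors also report that rank affects forgetting in ways their model does not fully capture, and that the value matrices of Llama 2 resemble Ginibre matrices with outliers and mostly fail their assumptions.

We determine the trajectories themselves. As an example, let $A=V=I$ and let $\Delta V$ be $\varepsilon$ times an orthogonal projection of rank $r$, for any fixed $\varepsilon>0$. If $1\ll r\le(2-\delta)\log n$, almost all tokens of a Gaussian prompt are captured by other tokens at the same depth,

$$
T^*=\frac1{2\varepsilon}\log\frac{d}{\sqrt{2r\log n}-r}+o(1). \tag{2}
$$

If $r\ge(2+\delta)\log n$, almost none is ever captured.

**Contributions.**

- **An explicit solution.** We give a closed formula for almost every adapted token, valid at all depths (Theorem 3.3). The adapter need not be small or symmetric, and it may act on $Q$, $K$ and $V$.
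- **The critical strength.** For a Ginibre value matrix, we locate the threshold at which a rank-one adapter starts to cause forgetting (Theorem 4.1).
- **The critical depth.** We compute the forgetting curve, and show that at low rank the relative drift of a token jumps from $0$ to $\infty$ in a vanishing window (Theorem 4.2).
- **The critical rank.** We prove a discontinuous transition at $r=2\log n$ and count the surviving clusters (Theorem 4.3).

### Related Work

**LoRA and forgetting.** Shuttleworth et al. (2024) discovered "intruder" singular vectors in adapted weights. Xie & Alanwar (2026) predict their appearance from spiked random matrix theory and test the link with forgetting experimentally. Duranthon et al. (2026) analyze LoRA training in a solvable attention model. These works do not follow tokens through depth. For tied weights, we find that the relevant outliers are eigenvalues.

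**Clustering in self-attention.** The closest results on (1) are those of Geshkovski et al. (2023). When the leading eigenvalue is simple, they show that rescaled tokens approach at most three parallel hyperplanes. When it is multiple, they obtain the product of a polytope's boundary with a subspace. These theorems do not give the depth of clustering or the destination of a given token. Leaders also appear in hardmax models (Alcalde et al., 2025). Castin et al. (2025) treat Gaussian data in the mean-field equation, which does not see the extreme tokens that drive our results. For normalized dynamics, Kuehn & Yoon (2026) study the selection of eigendirections, and Gao et al. (2026) describe how score gaps protect clusters in high dimension.

**Random matrices and random points.** The outlier threshold for i.i.d. matrices is due to Tao (2013). Our leader condition is Fisher separability with a margin, and the bound $4\log_2n$ for separating all Gaussian points is known (Grechuk et al., 2021). Our cluster count uses the sphere-packing argument of Shannon (1959). The new step is the reduction of the nonlinear dynamics to these static problems.

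## 2. Setup: Self-Attention in High Dimension

**Notation.** We let $d\to\infty$. The model parameters may depend on $d$, except for a small constant $\kappa>0$. Constants $c,C>0$ do not depend on $d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and

$$L=\sqrt{2\log n}.$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. A property holds for *almost all tokens* if w.h.p. it holds for all but $o(n)$ of them.

**Assumption 2.1 (Scaling).** The $g_i$ are independent $\mathcal N(0,I_d)$ vectors, $n\to\infty$, and $\log n=d^{o(1)}$. The updates $\Delta A,\Delta V$ have rank at most $k=d^{o(1)}$. The matrices $A,V,\tilde A,\tilde V$ have norm at most $1/\kappa$. Moreover, $\langle Ax,x\rangle\ge\kappa|x|^2$ for all $x$, and $\beta\ge d^{\kappa-1}$.

This allows every polynomial context length, and both $\beta=1$ and $\beta=d^{-1/2}$. Next, define

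$$
\Theta_t(m,m')=\operatorname{tr}\big[(V^{m'}e^{tV})^\top A\,V^me^{tV}\big],\qquad \Theta_t=\Theta_t(0,0).
$$

The quantity $\Theta_t$ is the mean score that a freely evolving token $e^{tV}g_i$ gives to itself.

**Assumption 2.2 (Base value matrix).** There is $\lambda_0\in[\kappa,1/\kappa]$ such that, for all integers $m,m'\ge0$ and all $t\in[0,\log^2d]$,

$$
\|V^m\|\le\kappa^{-1}\lambda_0^m,\qquad -d^{-\kappa}\le\frac{\Theta_t(m,m')}{\lambda_0^{m+m'}\Theta_t}\le1+d^{-\kappa}. \tag{3}
$$

**Proposition 2.3.** *Assumption 2.2 holds, for a suitable $\kappa$, in each of the following cases.*

1. *$V$ is symmetric positive semi-definite and $\lambda_0=\max(\|V\|,\kappa)$.*
2. *$A=I$, the matrix $V$ has independent $\mathcal N(0,1/d)$ entries, and $\lambda_0>1$ is any fixed number. In this Ginibre case the assumption holds w.h.p.*

Random weights are always independent of the prompt, and we condition on them.

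## 3. Stability and the Explicit Solution

### 3.1. Adapters without an Outlier

An adapter that stays below the spectral edge $\lambda_0$ is invisible, even if its norm is a large constant.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, suppose that $\|\tilde V^m\|\le\kappa^{-1}\lambda_0^m$ for all $m$. Let $T\le\log^2d$ satisfy $e^{-2\lambda_0T}\Theta_T\ge d^\kappa$. Then w.h.p.*

$$\max_i\ \sup_{t\le T}\frac{|\tilde x_i(t)-x_i(t)|}{|x_i(t)|}=o(1).$$

### 3.2. Adapters with an Outlier

**Assumption 3.2 (Outlier).** There are $\lambda\ge\lambda_0+\kappa$, $\gamma\ge\kappa$, a matrix $\Pi$ of rank $r\ge1$, and a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns, such that

$$
\|(\tilde V/\lambda)^m-\Pi\|\le\kappa^{-1}(1-\kappa)^m\quad(m\ge0),\qquad \Pi^\top\tilde A\,\Pi=\gamma\,UU^\top. \tag{4}
$$

Thus $\lambda$ is a dominant eigenvalue of $\tilde V$ with multiplicity $r$ and spectral projection $\Pi$. Since $\lambda$ is not an eigenvalue of $V$, we have $r\le k$. For $r=1$, the second condition only asks that the leading eigenvector give itself a positive score, as in Assumption 4.5 of Koubbi et al. (2026). For $r>1$ it is an isotropy condition. It holds, for instance, if $\tilde V$ is symmetric and $\tilde A\in\{I,\tilde V\}$.

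Set

$$
p_i=U^\top g_i\sim\mathcal N(0,I_r),\qquad D(t)=\gamma^{-1}e^{-2\lambda t}\Theta_t .
$$

The function $D$ starts at order $d$ and decays exponentially. Suppose for a moment that all tokens evolve freely. In units of $\gamma e^{2\lambda t}$, token $i$ then gives a score of about $|p_i|^2+D(t)$ to itself and, once $D$ is small enough to matter, about $\langle p_i,p_l\rangle$ to token $l$. This suggests defining

$$
b(i)=\arg\max_{l}\langle p_i,p_l\rangle,\qquad H_i=\langle p_i,p_{b(i)}-p_i\rangle,\qquad T_i=\inf\{t\ge0:D(t)\le H_i\}.
$$

We call $T_i$ the *capture depth*. It is infinite when $b(i)=i$.

**Theorem 3.3 (Explicit solution).** *Let Assumptions 2.1, 2.2 and 3.2 hold, with $r=1$ or $r\to\infty$. Then almost all tokens satisfy*

$$
\sup_{t\ge0}\ e^{-\lambda t}\Big|\tilde x_i(t)-e^{t\tilde V}g_{b(i)}-e^{(t\wedge T_i)\tilde V}\big(g_i-g_{b(i)}\big)\Big|\le d^{-c}. \tag{5}
$$

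*For these tokens, $T_i<\infty$ if and only if $|p_i|<L$, and in that case*

$$
D(T_i)=(1+o(1))\,|p_i|\,(L-|p_i|). \tag{6}
$$

After depth $T_i$, token $i$ receives only the updates of $b(i)$, which acts as an attention sink. Their difference is frozen while their norms grow exponentially.

The free calculation does not prove this. Many tokens are captured before $T_i$, and they could dislodge $b(i)$, attract $i$, or start to follow $i$. Grönwall estimates are of no use, since the logits grow exponentially. We instead write each token as a combination of the initial tokens whose coefficients are power series in $\tilde V$ with nonnegative terms. This representation holds for any attention pattern. It lets us propagate score inequalities without knowing what the exceptional tokens do.

**Remark 3.4.** Formula (5) also holds under a causal mask, with the maximum in $b(i)$ taken over $l\le i$. Exact multiplicity is not needed at polynomial depth either. If $r\le k$ and the first bound in (4) holds only for $m\le d^\kappa$, with an added error $d^{-\kappa}$, then (5) holds for $t\le d^{\kappa/2}$. See Appendix B.6.

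## 4. Phase Transitions in Forgetting

We put $i$ and $j$ in the same *cluster* if $e^{-\lambda t}|\tilde x_i(t)-\tilde x_j(t)|\to0$ as $t\to\infty$.

### 4.1. Phase Transition With Respect to Adapter Strength

**Theorem 4.1.** *Under Assumption 2.1, let $A=\tilde A=I$, let $V$ be Ginibre, and let $\Delta V=uv^\top$. Here $u,v$ are deterministic vectors of bounded norm, and $a=\langle u,v\rangle\ge0$ is fixed.*

1. *If $a\le1$, then for every fixed $C_0$, w.h.p. all tokens have relative drift $o(1)$ up to depth $C_0\log d$.*
2. *If $a>1$, almost all tokens are captured at depth $(1+o(1))\dfrac{\log d}{2(a-1)}$ and end in one of two clusters.*

For $u=v$, the parameter $a$ is the norm of the adapter. In general it also measures the alignment between the directions that the adapter reads and writes.

### 4.2. Phase Transition With Respect to Depth

**Theorem 4.2.** *In the setting of Theorem 3.3, fix $\delta>0$.*

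1. *If $r=1$, then w.h.p., uniformly in $t\le\log^2d$,*
$$\frac1n\#\{i:T_i\le t\}=\operatorname{erfc}\Big(\frac{D(t)}{2\sqrt{\log n}}\Big)+o(1).$$
2. *If $r\to\infty$ and $r\le(2-\delta)\log n$, almost all tokens have $T_i=T^*+o(1)$, where $T^*\le\log^2 d$ solves $D(T^*)=\sqrt{2r\log n}-r$.*
3. *If $r=o(\log n)$ and $s\in(0,1]$ is fixed, almost all tokens satisfy*
$$\sup_{t\le T_i}\frac{|\tilde x_i(t)-x_i(t)|}{|x_i(t)|}\to0,\qquad\frac{|\tilde x_i(T_i+s)-x_i(T_i+s)|}{|x_i(T_i+s)|}\to\infty.$$

In the example of the introduction, $D(t)=de^{-2\varepsilon t}$, so part 2 gives (2). The experiments of Koubbi et al. (2026) define a bifurcation depth as the first layer where relative drift exceeds a tolerance. By part 3, the tokenwise version of this depth is $T_i+o(1)$ for every fixed tolerance.

### 4.3. Phase Transition With Respect to Rank

For $\alpha\in(0,1)$, let $K_\alpha$ be the least number of clusters that together contain at least $\alpha n$ tokens.

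**Theorem 4.3.** *In the setting of Theorem 3.3, fix $\delta>0$ and $\alpha\in(0,1)$. The following hold w.h.p.*

1. *If $r=1$, two clusters each contain $(\frac12+o(1))n$ tokens.*
2. *If $r\to\infty$ and $r\le(2-\delta)\log n$, then*
$$\log K_\alpha=(1+o(1))\,\frac r2\log\Big(1+\frac{2\log n}r\Big).$$
3. *If $r=2\log n+(2x+o(1))\sqrt{\log n}$ with $x$ fixed, the fraction of tokens that are never captured tends to $\Phi(x)$, where $\Phi$ is the standard normal distribution function.*
4. *If $r\ge(2+\delta)\log n$, all but $o(n)$ tokens lie in pairwise distinct clusters and satisfy*
$$\sup_{t\ge0}|e^{-t\tilde V}\tilde x_i(t)-g_i|\le d^{-c}.$$
*If $r-4\log_2n\to\infty$, this holds for all $n$ tokens.*

The expression in part 2 is the capacity of $r$ Gaussian channels with total signal-to-noise ratio $2\log n$. As $r$ approaches $2\log n$ from below, the number of clusters approaches $n^{\log2}\approx n^{0.69}$. It then jumps to order $n$. The threshold does not depend on $d$, on $\beta$, or on the size of the outlier.

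The effect of rank is not monotone. In (2), raising the rank makes capture happen earlier until $r=\frac12\log n$. Beyond that point it delays capture, and beyond $2\log n$ it prevents it.

## 5. Discussion

In this model, an outlier makes attention compare tokens through their projections on an $r$-dimensional space. If that space is too small to separate $n$ points, typical tokens are overwritten by extreme ones. If it is large enough, the adapter acts on almost all tokens through an invertible linear map that does not depend on the prompt. This suggests two remedies: keep the adapted spectrum inside the bulk, or make its top flat over more than $2\log n$ directions.

The results are asymptotic, and we have not tested them on trained models. They concern one tied head without normalization or MLP blocks, in a regime where base tokens attend to themselves at the depths considered. We do not treat complex dominant eigenvalues or anisotropic scores on the outlier space. For fixed $r\ge2$, our proof of (5) leaves out an expected fraction $O(e^{-cr})+o(1)$ of the tokens.

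## Impact Statement

This is a theoretical study of a simplified model. We foresee no direct societal consequences.

---

## A. General Results

Set $\omega=k+\log(nd)=d^{o(1)}$ and $\mu=1/\omega$. We write $O^*(y)$ for $O(\omega^Cy)$. A quantity is *negligible* if it is at most $e^{-d^c}$. It stays negligible after multiplication by $nd^C$.

The adapted score is $[x,y]=\langle\tilde Ax,y\rangle$, and $P$ now denotes the adapted attention matrix. We use repeatedly that $P_{ij}\le\exp(\beta[\tilde x_i,\tilde x_j-\tilde x_l])$ for every $l$.

### A.1. Classical facts

**(F1)** (Hanson–Wright; Rudelson & Vershynin, 2013.) For a fixed matrix $M$, any $i,l$, and $x\ge1$,
$$\mathbb P\big(|\langle Mg_i,g_l\rangle-\delta_{il}\operatorname{tr}M|>x\|M\|_F\big)\le2e^{-cx}.$$
The choice $x=\omega^2$ permits a union bound over $n^2d^C$ events. In particular, $\max_i|g_i|\le2\sqrt d$ w.h.p.

**(F2)** (Leadbetter et al., 1983.) Let $M_1\ge M_2$ be the two largest of $n-1$ independent standard normals. Then $M_1=L+O_{\mathbb P}(\log L/L)$, and $L(M_1-M_2)$ converges in law to a standard exponential variable.

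**(F3)** (Wendel, 1962.) The convex hull of $m$ independent standard Gaussian vectors in $\mathbb R^q$ misses the origin with probability $\mathbb P(\mathrm{Bin}(m-1,\frac12)\le q-1)$.

**(F4)** (Bai & Yin, 1986.) If $V$ is Ginibre and $m$ is fixed, then $\|V^m\|\le m+2$ w.h.p.

### A.2. Positive series

Call an entire power series $f(\zeta)$ *positive* if its coefficients are nonnegative. If $\sup_m\|N^m\|\le C$, then $\|f(N)\|\le Cf(1)$ for every positive $f$.

**Lemma A.1.** *Let $N$ be such a matrix. Let $P(s)$ be a continuous nonnegative matrix with row sums at most one. Define $\phi$ and $Q_j$ by*
$$\partial_s\phi(s,s';\zeta)=\zeta P(s)\phi(s,s';\zeta),\qquad\phi(s',s';\zeta)=I,\qquad Q_j(s,s')=\sum_l\phi_{jl}(s,s';1).$$
*Then each $\phi_{jl}-\delta_{jl}$ is a positive series, and for $s''\le s'\le s$,*
$$1\le Q_j(s,s')\le e^{s-s'},\qquad Q_j(s,s')\le Q_j(s,s'')\le e^{s'-s''}Q_j(s,s').$$
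*If all row sums equal one, then $Q_j(s,s')=e^{s-s'}$. Any solution of $\dot w_j=N\sum_lP_{jl}w_l-\psi(s)$ satisfies*

$$
w_j(s)=\sum_l\phi_{jl}(s,s';N)\,w_l(s')+O\Big(Q_j(s,s')\int_{s'}^s|\psi|\Big). \tag{7}
$$

*Proof.* By the Peano–Baker expansion, the coefficient of $\zeta^m$ in $\phi$ is the integral of $P(s_1)\cdots P(s_m)$ over $s>s_1>\dots>s_m>s'$. It is nonnegative and has row sums at most $(s-s')^m/m!$, with equality for stochastic $P$. The comparison between starting times follows from $\phi(s,s'')=\phi(s,s')\phi(s',s'')$. Variation of constants, together with this comparison, gives (7). ∎

## B. Proofs of Results in Section 3

Since $\dot\Theta_t=\Theta_t(1,0)+\Theta_t(0,1)$, condition (3) gives $\Theta_t\ge cd$ on $[0,\log^2d]$. Under Assumption 3.2 it also gives, on the same interval,

$$
c\le-(\log D)'\le C. \tag{8}
$$

### B.1. The free phase and Proposition 3.1

**Lemma B.1.** *Let $\lambda\in[\lambda_0,C]$ be any number with $\|\tilde V^m\|\le C\lambda^m$ for all $m$. Let $T\le\log^2d$ satisfy $e^{-2\lambda T}\Theta_T\ge c\,\omega^{10}$. Put $E_t=e^{t(\tilde V-\lambda)}$ and $F_t=e^{t(V-\lambda)}$. Then w.h.p., for all $i$ and $t\le T$, the quantities $1-P_{ii}(t)$ and $|e^{-\lambda t}\tilde x_i(t)-E_tg_i|$ are negligible, and*
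$$|F_tg_i|^2\asymp e^{-2\lambda t}\Theta_t\ge c\,\omega^{10},\qquad|(E_t-F_t)g_i|\le C\omega^{7/2}.$$

*Proof.* We have $\|E_t\|,\|F_t\|\le C$ and $\|F_t\|_F^2\asymp e^{-2\lambda t}\Theta_t$. Hence $\|F_t\|_F\ge c\|F_T\|_F\ge c\,\omega^5$. Duhamel's formula gives $\|E_t-F_t\|_F\le Ct\sqrt k\le C\omega^{5/2}$.

Apply (F1) to $F_t^\top F_t$, $(E_t-F_t)^\top(E_t-F_t)$ and $E_t^\top\tilde AE_t$ on a $d^{-10}$-net of times. The associated forms are $Cd$-Lipschitz in $t$, so the estimates extend to all $t\le T$. We obtain the displayed bounds and, for $l\ne i$,
$$[E_tg_i,E_tg_i-E_tg_l]\ge\kappa\|E_t\|_F^2-Ck-C\omega^2\|E_t\|_F\ge c\,e^{-2\lambda t}\Theta_t .$$
Thus, while all errors $|e^{-\lambda t}\tilde x_i-E_tg_i|$ are at most $1/d$, each self-logit exceeds the other logits in its row by $c\beta\Theta_t\ge cd^\kappa$. The identity
$$e^{-\lambda t}\tilde x_i(t)-E_tg_i=\int_0^tE_{t-s}\tilde V\sum_lP_{il}\,e^{-\lambda s}(\tilde x_l-\tilde x_i)\,ds$$
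then bounds the errors by $CT\sqrt d\,ne^{-cd^\kappa}$. They are negligible, so they never reach $1/d$. ∎

Proposition 3.1 follows by applying the lemma, with $\lambda=\lambda_0$, to both the adapted and the base weights.

### B.2. Scores at the end of the free phase

From now on Assumption 3.2 holds. Rescale time and the value matrices so that $\lambda=1$. Rescale $A,\tilde A,\beta$ so that $\gamma=1$. Write $N=\tilde V$.

Define $T_0$ by $D(T_0)=\omega^{10}$. By (8), $c\log d\le T_0\le C\log d$, and Lemma B.1 applies up to $T_0$. Restart the dynamics there, with
$$y_j(s)=e^{-T_0}\tilde x_j(T_0+s),\qquad\xi_j=y_j(0),\qquad B=\beta e^{2T_0}.$$
Then $\dot y_j=N\sum_lP_{jl}y_l$ with $P_{jl}\propto e^{B[y_j,y_l]}$. Moreover, $B=\beta\Theta_{T_0}\omega^{-10}\ge d^{\kappa/2}$.

Let $\tau$ be the bilinear form on power series given by $\tau(\zeta^m,\zeta^{m'})=e^{-2T_0}\Theta_{T_0}(m,m')$.

**Lemma B.2.** *There is $\eta=d^{-c_0}$, with $c_0>0$ and $B\ge\eta^{-2}$, such that the following holds w.h.p. We have $|\xi_i|=O^*(1)$ and $|p_i|^2\le\omega^3$ for all $i$. For all $i,l$ and all nonzero positive series $f_1,f_2$,*

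$$
[f_1(N)\xi_i,f_2(N)\xi_l]=f_1(1)f_2(1)\big(\langle p_i,p_l\rangle+O(\eta)\big)+\delta_{il}\,\tau(f_1,f_2). \tag{9}
$$

*Furthermore, for $m\ge0$ and $0\le s\le\log d$,*

$$
-\eta\le\frac{\tau(f_1,f_2)}{f_1(1)f_2(1)}\le2\omega^{10},\qquad\tau(e^{s\zeta},\zeta^me^{s\zeta})\le e^{2s}D(T_0+s), \tag{10}
$$

*with equality in the last bound when $m=0$.*

*Proof.* The bounds (10) follow from (3), because $\lambda_0\le1-c$ and $\tau(e^{s\zeta},\zeta^me^{s\zeta})=e^{-2T_0}\Theta_{T_0+s}(0,m)$.

The matrix $N^j-\Pi-V^j$ has rank at most $(j+1)k$, and its operator norm decays geometrically in $j$. So its Frobenius norm is at most $C\sqrt k\,\theta^j$ for a constant $\theta\in(\lambda_0,1)$. Summing with the Poisson weights $e^{-T_0}T_0^j/j!$ gives

$$
N^mE_{T_0}=\Pi+V^mF_{T_0}+\Gamma_m,\qquad\|\Gamma_m\|_F\le C\sqrt k\,\theta^me^{-(1-\theta)T_0}\le d^{-c}\theta^m. \tag{11}
$$

Both $V^mF_{T_0}$ and $Y_m=V^mF_{T_0}+\Gamma_m$ have operator norm at most $d^{-c}\theta^m$ and Frobenius norm at most $C\omega^5\theta^m$. Now
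$$(N^{m'}E_{T_0})^\top\tilde A\,N^mE_{T_0}=UU^\top+\Pi^\top\tilde AY_m+Y_{m'}^\top\tilde A\Pi+Y_{m'}^\top\tilde AY_m .$$
After decreasing $c$, the last three terms have Frobenius norms at most $d^{-c}\theta^m$, $d^{-c}\theta^{m'}$ and $d^{-c}\theta^{m+m'}$. The two terms containing $\Pi$ have rank at most $k$, so their traces are $O(d^{-c})$. The last term has trace $\tau(\zeta^m,\zeta^{m'})+O(d^{-c})$, since the contributions involving $\Gamma_m$, $\Gamma_{m'}$ or $\Delta A$ are $O(d^{-c})$.

Apply (F1) to these three terms with $x=\omega^2(1+m)$, $\omega^2(1+m')$ and $\omega^2(1+m+m')$. The failure probabilities sum to $o(1)$. Since $\xi_i-E_{T_0}g_i$ is negligible, this proves (9) for monomials, and hence for positive series. The bounds on $|\xi_i|$ and $|p_i|$ also follow from (F1). ∎

The same union bound gives $\sup_{m,l}|\Gamma_mg_l|\le d^{-c}$, which we use in Appendix C. The next two subsections are deterministic on the events above.

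### B.3. Leaders are never dislodged

**Definition B.3.** Token $b$ is a *leader* if $\langle p_b,p_b-p_l\rangle\ge\mu$ for all $l\ne b$. Token $i$ is a *follower* if:

- $b=b(i)$ is a leader different from $i$;
- $\langle p_i,p_b-p_l\rangle\ge\mu$ for all $l\ne b$;
- $\rho p_i\in\operatorname{conv}\{p_a:a\text{ is a leader}\}$ for some $\rho\ge1+\mu$.

Fix a leader $b$. For $j\neq b$, put $w_j=y_j-y_b$, and let $\psi=N\sum_{l\ne b}P_{bl}w_l$. Then
$$\dot y_b=Ny_b+\psi,\qquad\dot w_j=N\sum_{l\ne b}P_{jl}w_l-\psi .$$
Let $\phi$ and $Q_j$ be given by Lemma A.1 for the matrix $P$ with row and column $b$ removed. The starting time is $0$ unless indicated.

**Lemma B.4.** *The integral $\epsilon=\int_0^\infty|\psi|$ is negligible. For all $s\ge0$, $j\ne b$ and positive $f$,*

$$
1-P_{bb}(s)\le ne^{-B\mu e^s/4},\qquad y_b(s)=e^{sN}\xi_b+O(\epsilon e^s),\qquad[f(N)\xi_b,w_j(s)]\le-\tfrac\mu2f(1)Q_j(s). \tag{12}
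$$

*Proof.* Work up to the first time at which $\int_0^s|\psi|=\eta$. By variation of constants and (7),
$$y_b=e^{sN}\xi_b+O(\eta e^s),\qquad w_j=\sum_{l\ne b}\phi_{jl}(N)(\xi_l-\xi_b)+O(\eta Q_j).$$
By (9), the lower bound on $\tau$, and the leader condition,
$$[f(N)\xi_b,\phi_{jl}(N)(\xi_l-\xi_b)]\le-f(1)\phi_{jl}(1)(\mu-O(\eta)).$$
Summing over $l$ gives the third bound in (12). Take $f=e^{s\zeta}$ and use $|w_j|=O^*(Q_j)$ to get $[y_b,w_j]\le-\mu e^s/4$. This gives the first bound. Consequently $|\psi(s)|\le O^*(e^s)\,ne^{-B\mu e^s/4}$, whose integral over $[0,\infty)$ is negligible. So the stopping time is infinite, and the second bound follows. ∎

### B.4. Capture of a follower

**Lemma B.5.** *Let $i$ be a follower, $b=b(i)$, $S=T_i-T_0$ and $h=\eta^{1/3}$. Then, uniformly in $s\ge0$,*
$$w_i(s)=e^{(s\wedge S)N}(\xi_i-\xi_b)+O^*(h).$$

*Proof.* Since $\mu\le H_i\le\omega^3$, (8) gives $c\log\omega\le S\le C\log\omega$. Thus $e^s$ and all token norms are $O^*(1)$ up to time $s_1=S+h$.

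**Step 1: before $S-h^2$, token $i$ attends to itself and no other token attends to it.** Apply Lemma A.1 to the full matrix $P$. This gives $y_j=\sum_lf_{jl}(N)\xi_l$, where the $f_{jl}-\delta_{jl}$ are positive and $\sum_lf_{jl}(1)=e^s$. Put
$$\pi_j=\sum_lf_{jl}(1)p_l,\qquad J(s)=\int_0^s\Big(1-P_{ii}+\max_{j\ne i}P_{ji}\Big).$$
The function $z=\max_{j\ne i}f_{ji}(1)$ satisfies $z(0)=0$ and $\dot z\le z+e^s\max_{j\ne i}P_{ji}$ almost everywhere. Also $\dot y_i=Ny_i+O^*(1-P_{ii})$. Hence, for $s\le s_1$,

$$
\max_{j\ne i}f_{ji}(1)\le e^sJ(s),\qquad y_i=e^{sN}\xi_i+O^*(J(s)). \tag{13}
$$

Suppose that $s\le S-h^2$ and $J(s)\le\eta$. For $j\ne i$, equations (9), (10) and (13) give
$$[y_i,y_i]=e^{2s}\big(|p_i|^2+D(T_0+s)\big)+O^*(\eta),$$
and show that both $[y_i,y_j]$ and $[y_j,y_i]$ equal $e^s\langle p_i,\pi_j\rangle+O^*(\eta)$. Since $\langle p_i,\pi_j\rangle\le e^s\langle p_i,p_b\rangle$, (8) yields
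$$[y_i,y_i-y_j]\ge D(T_0+s)-H_i-O^*(\eta)\ge c\mu h^2-O^*(\eta)\ge\eta .$$
Thus $1-P_{ii}\le ne^{-B\eta}$.

To bound $P_{ji}$, distinguish two cases.

- Suppose $e^s\langle p_i,\pi_j\rangle\le1$. As $f_{jj}-1$ is positive, (9) and (10) give $[y_j,y_j]\ge\tau(1,1)-O^*(\eta)\ge2$. So $j$ prefers itself to $i$ by at least $1/2$.
- Suppose $e^s\langle p_i,\pi_j\rangle>1$. The convex hull condition gives a leader $a$ with $\langle p_a,\pi_j\rangle\ge(1+\mu)\langle p_i,\pi_j\rangle$. By Lemma B.4, $[y_j,y_a]\ge e^s\langle p_a,\pi_j\rangle-O^*(\eta)\ge[y_j,y_i]+\mu/2$.

In both cases $P_{ji}\le e^{-B\mu/2}$. Therefore $J$ never reaches $\eta$ on $[0,S-h^2]$, and $J(S-h^2)$ is negligible.

**Step 2: token $i$ switches to $b$.** On $[S-h^2,s_1]$ we have $J\le5h$. So $y_i=e^{sN}\xi_i+O^*(h)$, and $\phi_{ji}(1)\le f_{ji}(1)=O^*(h)$ for $j\notin\{i,b\}$. Expand $w_j$ by (7), and use (9) and $\phi_{jj}(1)\ge1$. For every $m\ge0$ and $j\notin\{i,b\}$,

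$$
[y_i,N^mw_j]\le-(\mu-O(\eta))\sum_{l\ne i,b}\phi_{jl}(1)+O^*(h)\le-\mu/2. \tag{14}
$$

The case $m=0$ shows that $i$ gives negligible attention to tokens outside $\{i,b\}$. With Step 1, we get $\dot w_i=P_{ii}Nw_i$ on $[0,s_1]$, up to a term with negligible integral. Hence, up to a negligible error,

$$
w_i(s)=e^{\sigma(s)N}(\xi_i-\xi_b),\qquad\text{where }\sigma(s)=\int_0^sP_{ii}\ \text{ and }\ |\sigma(s)-s\wedge S|\le2h. \tag{15}
$$

Write $\sigma=\sigma(s_1)\in[S-2h^2,s_1]$. Up to a negligible error, $y_i(s_1)=e^{\sigma N}\xi_i+(e^{s_1N}-e^{\sigma N})\xi_b$. The series $e^{s_1\zeta}-e^{\sigma\zeta}$ is positive. So (9), (10) and the leader condition give, for every $m$,
$$[y_i(s_1),N^mw_i(s_1)]\le e^{2\sigma}\big(D(T_0+\sigma)-H_i-\mu(s_1-\sigma)\big)+O^*(\eta).$$
If $\sigma\ge S+h/2$, then $D(T_0+\sigma)-H_i\le-c\mu h$. Otherwise $D(T_0+\sigma)-H_i\le O^*(h^2)$ and $s_1-\sigma\ge h/2$. In both cases the right side is at most $-h^2$. Together with (14), this shows

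$$
[y_i(s_1),N^mw_j(s_1)]\le-h^2\qquad\text{for all }j\ne b\text{ and }m\ge0. \tag{16}
$$

**Step 3: the switch is permanent.** For $s\ge s_1$, work while $|w_i(s)-w_i(s_1)|\le\eta$. Decompose
$$y_i(s)=y_i(s_1)+(e^{sN}-e^{s_1N})\xi_b+O(\eta+\epsilon e^s).$$
Pair each term with $w_j(s)$, where $j\ne b$. For the first term, use (7) from time $s_1$, then (16) and $Q_j(s,s_1)\ge e^{-s_1}Q_j(s)$. For the second, use (12). For the third, use $|w_j(s)|=O^*(Q_j(s))$. Since $e^{s_1}=O^*(1)$ and $\eta=h^3$, we obtain
$$[y_i(s),w_j(s)]\le-Q_j(s)\Big(h^2e^{-s_1}+\tfrac\mu2(e^s-e^{s_1})-O^*(\eta+\epsilon e^s)\Big)\le-\eta-\tfrac\mu4(e^s-e^{s_1}).$$
This includes $j=i$, so it bounds $1-P_{ib}$. Therefore
$$|\dot w_i|\le O^*(e^s)\,n\exp\!\big(-B\eta-\tfrac14B\mu(e^s-e^{s_1})\big)+|\psi|.$$
The integral of the right side over $[s_1,\infty)$ is negligible. So $w_i(s)-w_i(s_1)$ stays negligible forever, and (15) completes the proof. ∎

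### B.5. Almost every token is a leader or a follower

**Lemma B.6.** *Fix $i$ and put $R=|p_i|$. With probability at least $1-o(1)-Ce^{-cr}\mathbf 1_{r\ge2}$, one of the following holds:*

- *$R>L$ and $i$ is a leader;*
- *$R<L$, $i$ is a follower, and $H_i=(1+o(1))R(L-R)$.*

*Proof.* Let $\hat p_i=p_i/R$. For $l\ne i$, write $p_l=\varsigma_l\hat p_i+p_l^\perp$. Given $p_i$, these components are independent standard Gaussians. Let $M_1\ge M_2$ be the two largest $\varsigma_l$, and set $\delta_n=L^{-1/2}$.

The density of $R$ is bounded uniformly in $r$. Hence $1/R$ is tight and $|R-L|\ge\delta_n$ w.h.p. By (F2), $M_1-L=o_{\mathbb P}(\delta_n)$. Recall also that $\mu\le2/L^2$.

If $R\ge L+\delta_n$, then $R(R-M_1)\ge\mu$ w.h.p., so $i$ is a leader. This case occurs w.h.p. when $r>2L^2$. We may therefore assume that $r\le2L^2$ and $R\le L-\delta_n$.

Now w.h.p. $b(i)$ is the index attaining $M_1$, and
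$$H_i=R(M_1-R)=(1+o(1))R(L-R)\ge\mu .$$
By (F2), also $R(M_1-M_2)\ge\mu$ w.h.p. This proves the second follower condition.

If $r=1$, then w.h.p. $M_1(M_1-\max(M_2,R))\ge\mu$, so $b(i)$ is a leader. The third condition holds with $\rho=M_1/R$.

If $r\ge2$, write $\bar\Phi=1-\Phi$ and define $\ell$ by $(n-1)\bar\Phi(\ell)=4r$. Then $\ell=L-O(\log L/L)$. Let $I=\{l\ne i:\varsigma_l\ge\ell\}$. By Chernoff's bound and (F3), with probability $1-Ce^{-cr}$ we have $|I|\ge3r$ and $0\in\operatorname{conv}\{p_l^\perp:l\in I\}$. Then $b(i)\in I$, and $\operatorname{conv}\{p_l:l\in I\}$ contains $\rho p_i$ for some $\rho\ge\ell/R\ge1+\mu$.

It remains to show that every $l\in I$ is a leader. Its margin against $i$ is at least $\ell(\ell-R)\ge\mu$. Given $p_i$ and $p_l$, a third token violates the margin with probability
$$\bar\Phi\big(|p_l|-\mu/|p_l|\big)\le C\,\bar\Phi(\ell)\,e^{-|p_l^\perp|^2/2},$$
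where we used $\bar\Phi(x)\asymp e^{-x^2/2}/x$ for $x\ge1$. The expected number of violating pairs is therefore at most $C(n\bar\Phi(\ell))^22^{-(r-1)/2}\le Ce^{-cr}$. ∎

### B.6. Proof of Theorem 3.3 and Remark 3.4

By exchangeability and Markov's inequality, almost all tokens satisfy one of the alternatives in Lemma B.6. This gives the criterion for $T_i<\infty$ and (6). For $t\le T_0$, formula (5) follows from Lemma B.1. For $t\ge T_0$, it follows from Lemmas B.4 and B.5, since $\xi_l-E_{T_0}g_l$ is negligible. ∎

*Causal masks.* Fix $i\ge n/\log n$. The tokens $1,\dots,i$ form a closed system, and we define leaders and followers relative to it. In Step 1 of Lemma B.5, $P_{ji}=0$ for $j<i$. Every other softmax bound compares a logit with a self-logit, or with the logit from $i$ to $b(i)\le i$. None of these is masked. So the lemmas apply to the prefix, and (5) holds for token $i$ w.h.p., uniformly in $i$. Markov's inequality concludes.

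*Split eigenvalues.* For $t\le d^{\kappa/2}$, every propagator series above is dominated coefficientwise by $e^{Cd^{\kappa/2}\zeta}$. Truncating it at degree $d^\kappa/4$ changes its value at $N$ by at most $e^{-d^\kappa}$. This remains negligible after multiplication by $ne^{Ct}$. At most three such series are ever multiplied, so only powers $N^j$ with $j\le d^\kappa$ remain, and (16) is needed only for $m\le d^\kappa/4$. These powers are bounded. In (11), the bound on $\|\Gamma_m\|_F$ gains a term $O(\sqrt{kd^\kappa}\,d^{-\kappa})$, which is at most $d^{-\kappa/3}$. There are now polynomially many pairs $(m,m')$, so (F1) with $x=\omega^2$ proves (9). The rest of the argument is unchanged. ∎

## C. Proofs of Results in Sections 2 and 4

### C.1. Proof of Proposition 2.3

In case 1, let $(v_j,e_j)$ be the eigenpairs of $V$. Then $\Theta_t(m,m')=\sum_jv_j^{m+m'}e^{2tv_j}\langle Ae_j,e_j\rangle$, so the ratio in (3) lies in $[0,1]$.

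In case 2, we may take $\lambda_0=1+\delta$ with $\delta\le1$. Choose $m_0$ with $m_0+2\le(1+\delta/2)^{m_0}$. By (F4) and submultiplicativity, w.h.p. $\|V^m\|\le C(1+\delta/2)^m$ for all $m$.

Let $M=\lceil\log^3d\rceil$ and fix a unit vector $q_0$. Let $q_0,q_1,\dots$ be the Gram–Schmidt orthonormalization of $q_0,Vq_0,V^2q_0,\dots$. Given $Vq_0,\dots,Vq_{j-1}$, the vector $Vq_j$ has law $\mathcal N(0,I/d)$. So with probability $1-d^{-10}$, we have $|Vq_j-q_{j+1}|\le d^{-0.45}$ for all $j\le2M$. On the span of these $q_j$, the norm of $V$ is then at most $1+\sqrt{2M+1}\,d^{-0.45}$. Induction gives

$$
|V^mq_0-q_m|\le d^{-0.4}\qquad(m\le2M). \tag{17}
$$

Summing over an orthonormal basis of vectors $q_0$, we get $\operatorname{tr}[(V^{m'})^\top V^m]=d(\delta_{mm'}+O(d^{-0.4}))$ for $m,m'\le2M$.

Now expand both exponentials in $\Theta_t(m,m')$. For $t\le\log^2d$, the terms of degree above $M$ are controlled by $\sum_{j>M}(2t)^j/j!\le e^{-M}$. Hence, for $m,m'\le M$,

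$$
\Theta_t(m,m')=d\Big(I_{|m-m'|}(2t)+O\big(d^{-0.4}\lambda_0^{m+m'}e^{2t}\big)\Big), \tag{18}
$$

where $I_j$ is the modified Bessel function. Since $0\le I_j\le I_0$ and $I_0(2t)\asymp e^{2t}/\sqrt{1+t}$, this proves (3) for such $m,m'$. If $m$ or $m'$ exceeds $M$, then
$$|\Theta_t(m,m')|\le\|V^m\|\,\|V^{m'}\|\,\Theta_t\le d^{-1}\lambda_0^{m+m'}\Theta_t.\qquad∎$$

### C.2. Proof of Theorem 4.1

Take $\lambda_0=1+\delta$ and assume $u\ne0$. Apply (17) with $q_0=u/|u|$. For $m\ge1$, rotational invariance makes $q_m$ uniform on the unit sphere of $u^\perp$. So $\langle V^mu,v\rangle\to0$ in probability for each fixed $m\ge1$.

By the Neumann series, the resolvent $\mathcal R(z)=(z-V)^{-1}$ is bounded on $|z|\ge\lambda_0$, and $v^\top\mathcal R(z)u=a/z+o(1)$ uniformly there. Also
$$(z-\tilde V)^{-1}=\mathcal R+\frac{\mathcal Ruv^\top\mathcal R}{1-v^\top\mathcal Ru}.$$

If $a\le1$, the denominator is bounded away from zero on $|z|\ge\lambda_0$. Cauchy's formula gives $\|\tilde V^m\|\le C\lambda_0^m$. Choose $\delta\le1/(8C_0)$ and $T=C_0\log d$. By (18), $e^{-2\lambda_0T}\Theta_T\ge\sqrt d$, so Proposition 3.1 applies.

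If $a>1$, choose $\delta<(a-1)/2$. By Rouché's theorem, the denominator has exactly one zero in $|z|>\lambda_0$. It is simple and real, and equals $\lambda=a+o(1)$. Integrating over $|z|=\lambda_0$ gives $\|\tilde V^m-\lambda^m\Pi\|\le C\lambda_0^m$ for a rank-one projection $\Pi$. Thus Assumption 3.2 holds with $r=1$ and $\gamma=\|\Pi\|^2\ge1$. By (18),
$$\log D(t)=\log d-2(\lambda-1)t+O(\log(2+t)).$$
Since $\log D(T_i)=o(\log d)$ for every follower, the formula for the depth follows. The two clusters come from part 1 of Theorem 4.3. ∎

### C.3. Proof of Theorem 4.2

For $r=1$, (6) gives $D(T_i)=(1+o(1))L|p_i|$ for almost all tokens. Part 1 then follows from the Glivenko–Cantelli theorem. Part 2 follows from (6), (8) and $|p_i|=\sqrt r+O_{\mathbb P}(1)$.

For part 3, use the normalization of Appendix B.2. At $T=T_0+C\log\omega$ we have
$$e^{-2\lambda_0T}\Theta_T=e^{2(1-\lambda_0)T}D(T)\ge d^c .$$
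So Lemma B.1 applies to the base weights, with exponent $\lambda_0$. It shows that the base model evolves freely up to $T_i+1$ for every follower $i$, and that $e^{-t}|x_i(t)|\asymp\sqrt{D(t)}$ there.

By (4), $|U^\top x|\le C|\Pi x|$. The kernels of $\Pi$ and $U^\top$ have equal dimension, so they coincide. Hence $\Pi=\Pi UU^\top$ and $|\Pi x|\asymp|U^\top x|$.

Let $R=|p_i|$, which is $o(L)$ for almost all tokens. For $t\le T_0$, the relative drift is $o(1)$ by Lemma B.1. For $T_0\le t\le T_i$, equations (5) and (11) give $e^{-t}(\tilde x_i-x_i)=\Pi g_i+O(d^{-c})$. The relative drift is then at most
$$CR/\sqrt{D(T_i)}+o(1)\le C\sqrt{R/L}+o(1)\to0.$$
At $t=T_i+s$, apply $\Pi$ to (5). This gives
$$e^{-t}|\tilde x_i(t)|\ge c\,\big|(1-e^{-s})p_{b(i)}+e^{-s}p_i\big|-d^{-c}\ge csL .$$
Meanwhile $e^{-t}|x_i(t)|\le C\sqrt{RL}=o(L)$, so the relative drift diverges. ∎

### C.4. Proof of Theorem 4.3

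By Lemma B.5, each follower lies in the cluster of its leader. For distinct leaders $b,b'$, equations (9) and (12) give $[y_b,y_b-y_{b'}]\ge\mu e^{2s}/2$. Hence distinct leaders lie in distinct clusters.

**Parts 1 and 3.** If $r=1$, then $b(i)$ is the index of the largest or smallest $p_l$, according to the sign of $p_i$. This proves part 1. By Theorem 3.3, the fraction of tokens never captured is $\mathbb P(\chi_r^2>2\log n)+o(1)$. The central limit theorem gives part 3.

**Part 4.** By Lemma B.6, almost all tokens are leaders. For a leader $b$,
$$\Big|\frac{d}{dt}\big(e^{-t\tilde V}\tilde x_b\big)\Big|\le Ce^{Ct}\sqrt d\,(1-P_{bb}).$$
The integral over $[0,\infty)$ is negligible by Lemmas B.1 and B.4. Finally,
$$\mathbb P\big(\langle p_1,p_1-p_2\rangle<\mu\big)\le e^\mu\,\mathbb E\,e^{\langle p_1,p_2\rangle-|p_1|^2}=e^\mu2^{-r/2}.$$
So w.h.p. all tokens are leaders when $n^22^{-r/2}\to0$.

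**Part 2.** Put $\Lambda=\frac r2\log(1+L^2/r)$. Since $r\le L^2$, we have $\frac r2\log2\le\Lambda\le\log2\cdot\log n$. Considering $r\le L$ and $r>L$ separately shows that $\log L=o(\Lambda)$.

Use the notation of Lemma B.6. The Gaussian tail bound gives $\ell\le M_1\le(\ell^2+4\log r)^{1/2}$ w.h.p. The token attaining $M_1$ has an orthogonal component whose squared norm has law $\chi^2_{r-1}$. So almost every token $i$ is a follower with $\langle p_{b(i)},\hat p_i\rangle\ge\ell$ and with $b(i)$ in
$$\mathcal B=\big\{l:\big||p_l|^2-\ell^2-r\big|\le r^{2/3}\big\}.$$

For the upper bound, use $\mathbb P(\chi_r^2\ge x)\le(x/r)^{r/2}e^{-(x-r)/2}$ for $x\ge r$, together with $ne^{-\ell^2/2}\le CrL$. These give
$$\mathbb E|\mathcal B|\le CrL\,e^{r^{2/3}}e^\Lambda=e^{(1+o(1))\Lambda}.$$
By Markov's inequality, $K_\alpha\le|\mathcal B|\le e^{(1+o(1))\Lambda}$ w.h.p.

For the lower bound, recall that a cap of angle $\vartheta\le\pi/2$ in $\mathbb S^{r-1}$ has normalized measure at most $\sin^{r-1}\vartheta$. Condition on $p_l$ with $l\in\mathcal B$. The events $\langle p_l,\hat p_j\rangle\ge\ell$, for $j\ne l$, are independent. Each has probability at most
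$$q=\Big(1+\frac{\ell^2}{r+r^{2/3}}\Big)^{-(r-1)/2}=e^{-(1+o(1))\Lambda}.$$
Since $nq\ge n^{1/4}$ for large $d$, Chernoff's bound and a union bound show that w.h.p. at most $2nq$ of these events occur for each $l\in\mathcal B$. A cluster contains at most one leader, so it contains at most $2nq$ of the followers described above. Therefore $K_\alpha\ge(\alpha-o(1))/(2q)=e^{(1+o(1))\Lambda}$. ∎
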